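\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\tp}{\tilde p}
\newcommand{\tchi}{\tilde\chi}

\title{Noise-Tolerant Gradient Projection Without Noise Estimates:\\
Reaching the Gradient Noise Level at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

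\begin{abstract}
Line searches are usually protected from noise by adding a margin to the Armijo condition. Lou, Sun and Nocedal proved that a gradient projection method of this type reaches a neighborhood of stationarity whose size depends on the errors in both the function and the gradient, provided the margin exceeds the function error. This paper shows that a different line search removes both the dependence on the function error and the need to know it. Under the same assumptions on the problem, and with no information about the Lipschitz constant or either noise level, the squared stationarity measure comes within $O(1/K)$ of the squared gradient error in $K$ steps. Function errors appear only in the $O(1/K)$ term. Lower bounds show that the limiting accuracy and the rate are optimal among deterministic methods, and determine which coefficients of the function error are attainable. A randomized variant needs no function values, at the price of a constant factor in accuracy.
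\end{abstract}

\section{Introduction}\label{sec:intro}

Many classical optimization methods have now been adapted to problems in which functions and gradients carry errors that do not diminish. The most common adaptation relaxes the test by which a step is accepted \cite{BBN,BCS21,JSX,OB}. This keeps the line search from breaking down, but it limits the accuracy of the method. One may ask whether this loss is unavoidable when steplengths are chosen from noisy function values.

We study this question for the problem
\begin{equation}\label{eq:prob}
 \min_{x\in\Omega} f(x),
\end{equation}
where $\Omega\subseteq\R^n$ is closed and convex and $f$ is a possibly nonconvex function whose gradient $g$ is $L$-Lipschitz. Function values are available with error at most $\eps_b$, and gradients with error at most $\eps_g$. Lou, Sun and Nocedal \cite{LSN} analyze a gradient projection method, \texttt{GP-LS}, with trial steplength $\alpha_0$, Armijo constant $c$, backtracking factor $\rho$ and margin $\eps_A$. Let $g_k=g(x_k)$ and $p_k=P_\Omega[x_k-\alpha_0g_k]-x_k$, where $P_\Omega$ is the projection onto $\Omega$. Their main theorem states that if $\alpha_0+2c<1$ and $\eps_A>\eps_b$, then
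\begin{equation}\label{eq:lsn}
 \liminf_{k\to\infty}|p_k^Tg_k|\le C_1\eps_g^2+C_2(\eps_A+\eps_b),
\end{equation}
with explicit constants that satisfy $C_1>3+3\alpha_0$ and $C_2>4\alpha_0L/(c\rho)$. We address three limitations of this result.
\begin{enumerate}
\item The accuracy deteriorates with the function error, even when gradients are exact.
\item The method must be given an upper bound on the function error.
\item The result gives no rate, does not say which iterate to return, and restricts $\alpha_0$.
\end{enumerate}

Related analyses supply rates but share the first two limitations. Complexity bounds for relaxed line searches on unconstrained problems are given in \cite{BCS21,JSX}, and are extended to heavy-tailed function noise and frequently corrupted gradients in \cite{SX}; see also the recent survey \cite{BCS26}. Composite problems are treated in \cite{Dvu}. In these results a bound on the function noise enters the acceptance test, and the guaranteed accuracy depends on it.

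Function errors can be avoided by giving up the line search. A fixed steplength does so, but requires $L$. Diminishing steplengths \cite{SZ} and Adagrad-type rules \cite{GJT} do not require $L$, but their guarantees are weaker than those of a tuned fixed steplength. A grid search over steplengths, as in \cite{AK}, multiplies the whole cost by a logarithmic factor. Closest in aim to this paper is the quasi-Newton method of Hamaguchi, Marumo and Takeda \cite{HMT}. It uses an Adagrad-type regularization as a safeguard and attains an $O(\eps^{-2})$ iteration bound under persistent function errors, assuming exact gradients.

\subsection{Contributions of the Paper}

We keep the search direction, the stationarity measure and the problem assumptions of \cite{LSN}, and change the line search. A change is necessary: Example~\ref{ex:cycle} shows that the last term of \eqref{eq:lsn} cannot be removed for \texttt{GP-LS}. The new method judges a steplength by the decrease observed over a block of steps. It is not given $L$, $\eps_b$, $\eps_g$, a target accuracy, or the gap $\Delta=f(x_0)-\inf_\Omega f$. Our main result, Theorem~\ref{thm:main}, states that for every $\alpha_0>0$,
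\begin{equation}\label{eq:intro}
 \liminf_{k\to\infty}|p_k^Tg_k|\le\alpha_0\eps_g^2,
 \qquad
 \min_{k<K}\frac{|p_k^Tg_k|}{\alpha_0}\le\eps_g^2+\frac{24\bar L(\Delta+6\omega_J\eps_b)}{K}
 \quad\text{for } K\ge12\omega_J .
\end{equation}
Here $K$ counts gradient evaluations, $\bar L\le\max\{1/\alpha_0,8L/3\}$, and $J$ is the number of halvings that bring $\alpha_0$ down to at most $3/(4L)$. The weights $\omega_j$ are any positive numbers with $\sum_j1/\omega_j\le1$, for instance $\omega_j=(j+1)(j+2)$. Whenever $\omega_J\eps_b\le\Delta$ and $\alpha_0L\ge1$, this is the guarantee of a fixed steplength tuned with knowledge of $L$, up to an absolute constant in the vanishing term. We are not aware of an earlier result of this kind, even for $\Omega=\R^n$.

We then prove that each of the three terms in \eqref{eq:intro} is needed by deterministic methods. In particular, a bound of this form is attainable with weights $\omega_j\ge1$, up to a constant factor in the vanishing term, \emph{if and only if} $\sum_j1/\omega_j<\infty$. Finally, we give a randomized line search whose accuracy and cost are both independent of $\eps_b$. The analysis also covers the choice of a point to return and unbounded noise, and it yields a bound for \texttt{GP-LS} itself that holds for all $\alpha_0$.

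\subsection{Organization of the Paper}

Section~\ref{sec:noise} describes the errors and the stationarity measure, and Section~\ref{sec:methods} presents the block line search. The main theorem is proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:random} treats the randomized method, and Section~\ref{sec:final} discusses what remains open.

\section{Noise and Stationarity}\label{sec:noise}

An evaluation at $x\in\Omega$ returns an approximation $\tf(x)$ of $f(x)$ or $\tg(x)$ of $g(x)$. The errors may depend on the whole history of the computation, and repeated evaluations at one point may differ. The model thus includes computational noise and biased sampling noise. All norms are Euclidean.

For a fixed $\alpha_0>0$ and a computed gradient $\tg(x)$, define
\[
 p(x)=P_\Omega[x-\alpha_0g(x)]-x,\qquad \tp(x)=P_\Omega[x-\alpha_0\tg(x)]-x,\qquad e(x)=\tg(x)-g(x).
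\]
The quantity $-p(x)^Tg(x)$ is nonnegative and vanishes exactly at the stationary points of \eqref{eq:prob}; see \cite[Section 6]{LSN}. We rescale it and its computable counterpart as
\begin{equation}\label{eq:chi}
 \chi(x)=\sqrt{-p(x)^Tg(x)/\alpha_0},\qquad \tchi(x)=\sqrt{-\tp(x)^T\tg(x)/\alpha_0}.
\end{equation}
If $\Omega=\R^n$, then $\chi(x)=\|g(x)\|$. We write $x_0,x_1,\dots$ for \emph{all} the points at which a method evaluates the gradient, in order, and use the subscript $k$ for quantities at $x_k$. Thus $|p_k^Tg_k|=\alpha_0\chi_k^2$.

\section{Line Search Gradient Projection Methods}\label{sec:methods}

\subsection{The Relaxed Line Search}

Method \texttt{GP-LS} of \cite{LSN} sets $x_{k+1}=x_k+\beta_k\tp_k$, where $\beta_k$ is the first $\beta\in\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
 \tf(x_k+\beta\tp_k)\le\tf(x_k)+c\beta\,\tg_k^T\tp_k+2\eps_A .
\end{equation}
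The margin is granted anew at every iteration, so unproductive steps can be accepted forever.

\begin{example}\label{ex:cycle}
Let $\Omega=\R$, $f(x)=Lx^2/2$ and $\alpha_0=2/L$, with exact evaluations. Choose $x_0$ with $g_0^2=L\eps_A/c$. Then $\tp_0=-2x_0$, and \eqref{eq:armijo} holds with equality at $\beta=1$. Hence $x_k=(-1)^kx_0$, and
\[
 |p_k^Tg_k|=\alpha_0L\eps_A/c\qquad\text{for all }k .
\]
If $c<1/2$, the hypothesis $\alpha_0+2c<1$ holds for large $L$. For fixed $\rho$, the last term of \eqref{eq:lsn} therefore reflects the actual behavior of the method, including the factor $1/c$.
\end{example}

\subsection{A Block Line Search Strategy}

The error in a difference of two function values is at most $2\eps_b$, however many steps separate the two points. The decrease per step over a block of $m$ steps can therefore be measured with error at most $2\eps_b/m$. Long blocks, however, make it expensive to test a bad steplength, and we know neither which steplengths are bad nor how long a block must be.

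Algorithm~\ref{alg:bls} handles this as follows. We refer to the steplength $\beta=2^{-j}$ as \emph{level} $j$, and fix weights
\begin{equation}\label{eq:weights}
 \omega_j\ge1,\qquad\sum_{j=0}^\infty\frac1{\omega_j}\le1 .
\end{equation}
The method runs in \emph{phases} $N=1,2,4,\dots$. In phase $N$, a \emph{block} at level $j$ consists of $\lfloor N/\omega_j\rfloor$ gradient projection steps, starting from the point $z$ with the lowest computed function value so far. The \emph{score} $r_j$ of a level is the decrease per step observed in its most recent block. The next block is always run at a level with the highest score.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} $x_0\in\Omega$, trial steplength $\alpha_0>0$, weights satisfying \eqref{eq:weights}.\;
$z\leftarrow x_0$, \ $F\leftarrow\tf(x_0)$, \ $k\leftarrow0$.\;
\For{$N=1,2,4,8,\dots$}{
 Let $m_j=\lfloor N/\omega_j\rfloor$ and $\mathcal A=\{j:m_j\ge1\}$. Set $r_j\leftarrow+\infty$ for $j\in\mathcal A$, and $k_0\leftarrow k$.\;
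 \While{$\mathcal A\ne\emptyset$ and $k-k_0<2N$}{
  Choose $j\in\mathcal A$ with the largest $r_j$ (the smallest such $j$ in case of ties), and set $y\leftarrow z$.\;
  \For{$i=1,\dots,m_j$}{
   $x_k\leftarrow y$. Compute $\tg_k$ and $\tp_k=P_\Omega[x_k-\alpha_0\tg_k]-x_k$.\;
   $y\leftarrow x_k+2^{-j}\tp_k$, \ $k\leftarrow k+1$.\;
  }
  $F^+\leftarrow\tf(y)$, \ $r_j\leftarrow(F-F^+)/m_j$.\;
  \lIf{$F^+<F$}{$z\leftarrow y$, \ $F\leftarrow F^+$.}
 }
}
\caption{(\texttt{GP-BLS}) Block Line Search Gradient Projection Method}\label{alg:bls}
\end{algorithm}

By \eqref{eq:weights}, $\sum_jm_j\le N$, so $\mathcal A$ is finite. All points generated are feasible. Each step costs one gradient and one projection, and each block costs one function value.

The ingredients have precedents. Judging several steps together, and returning to a stored point if they fail, is the idea of the watchdog technique \cite{CPLP}. Dividing effort among candidates by summable weights goes back to Levin \cite{Lev}. Refreshing only the best stored score resembles the accelerated greedy rule of Minoux \cite{Min}, although our scores need not be monotone.

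\section{Convergence Analysis}\label{sec:conv}

We work under the assumptions of \cite[Section 6]{LSN}, with the first stated in the form in which it is used there.

\begin{assumption}\label{as:set}
The set $\Omega$ is closed and convex, $x_0\in\Omega$, and $\Delta:=f(x_0)-\inf_\Omega f<\infty$.
\end{assumption}
\begin{assumption}\label{as:lip}
The function $f$ is continuously differentiable, and there is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.
\end{assumption}
\begin{assumption}\label{as:f}
Every function evaluation satisfies $|\tf(x)-f(x)|\le\eps_b$.
\end{assumption}
\begin{assumption}\label{as:g}
Every gradient evaluation satisfies $\|e(x)\|\le\eps_g$.
\end{assumption}

We need one standard fact about projections.

\begin{lemma}[Projection theorem; see \cite{Ber}]\label{lem:proj}
If $D$ is nonempty, closed and convex, then $(u-P_D[u])^T(y-P_D[u])\le0$ for all $u\in\R^n$ and $y\in D$.
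\end{lemma}

Without constraints, the effect of a gradient error on descent is described by the identity $2g^T\tg=\|g\|^2+\|\tg\|^2-\|e\|^2$; see, e.g., \cite{AS}. Part (c) of the next lemma is a projected substitute in which $\chi^2$ and $\|e\|^2$ still carry the same weight. This is why $\eps_g^2$ has coefficient one in \eqref{eq:intro}.

\begin{lemma}\label{lem:chi}
At any $x\in\Omega$, and for any $\alpha_0>0$ and any vector $\tg$,
\[
 \text{\rm(a)}\ \ \|\tp\|\le\alpha_0\tchi,\qquad
 \text{\rm(b)}\ \ |\chi-\tchi|\le\|e\|,\qquad
 \text{\rm(c)}\ \ -\frac{g^T\tp}{\alpha_0}\ge\frac12\left(\chi^2-\|e\|^2\right)+\frac38\tchi^2 .
\]
\end{lemma}

\begin{proof}
Let $D=(\Omega-x)/\alpha_0$, which contains $0$. Put $u=-g$, $v=-\tg$, $a=P_D[u]=p/\alpha_0$ and $b=P_D[v]=\tp/\alpha_0$. Then $e=u-v$, $\chi^2=u^Ta$ and $\tchi^2=v^Tb$. Lemma~\ref{lem:proj} with $y=0$ gives $\|a\|\le\chi$ and $\|b\|\le\tchi$, which proves (a). The same lemma gives
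\begin{equation}\label{eq:vi}
 v^T(a-b)\le b^T(a-b),\qquad u^T(a-b)\ge a^T(a-b).
\end{equation}
Subtracting, we get $e^T(a-b)\ge\|a-b\|^2$, and hence $\|a-b\|\le\|e\|$. By the first inequality in \eqref{eq:vi},
\[
 \chi^2-\tchi^2=e^Ta+v^T(a-b)\le e^Ta+b^T(a-b)\le\|e\|(\chi+\tchi).
\]
Thus $\chi-\tchi\le\|e\|$, and exchanging $u$ and $v$ completes the proof of (b).

For (c), let $w=e-(a-b)$. We have shown that $w^T(a-b)\ge0$, so $e^Tw\ge\|w\|^2$. Using the first inequality in \eqref{eq:vi} again,
\begin{align*}
 2u^Tb-\chi^2-\tchi^2+\|e\|^2
 &=-v^T(a-b)-e^T(a-b)+e^Tb+\|e\|^2\\
 &\ge b^Tw+e^Tw\ \ge\ b^Tw+\|w\|^2\ \ge\ -\tfrac14\|b\|^2\ \ge\ -\tfrac14\tchi^2 .
\end{align*}
Since $u^Tb=-g^T\tp/\alpha_0$, this is (c).
\end{proof}

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{as:set} and \ref{as:lip} hold. For $x\in\Omega$, $\beta\in(0,1]$ and $t=\beta\alpha_0$,
\begin{align}
 f(x)-f(x+\beta\tp)&\ge\frac t2\left(\chi^2-\|e\|^2\right)+t\left(\frac38-\frac{Lt}2\right)\tchi^2,\label{eq:d1}\\
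 f(x)-f(x+\beta\tp)&\ge t\left(1-\frac{Lt}2\right)\tchi^2-t\|e\|\tchi .\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:lip} and Lemma~\ref{lem:chi}(a),
\[
 f(x)-f(x+\beta\tp)\ge-t\,g^T\tp/\alpha_0-\tfrac12Lt^2\tchi^2 .
\]
Lemma~\ref{lem:chi}(c) gives \eqref{eq:d1}. The bound $-g^T\tp/\alpha_0=\tchi^2+e^T\tp/\alpha_0\ge\tchi^2-\|e\|\tchi$ gives \eqref{eq:d2}.
\end{proof}

The next lemma is the key property of the block line search. If a single level is consistently productive, then the whole phase is productive, no matter which levels are actually selected.

\begin{lemma}\label{lem:block}
Let Assumption~\ref{as:set} hold, let $j\ge0$ and $K\ge12\omega_j$, and suppose that the first $K+1$ function evaluations of \texttt{GP-BLS} have errors at most $\eps_b$. Then the first $K$ steps contain a complete block at level $j$, of length at least $K/(24\omega_j)$, in which the average decrease of the true objective $f$ per step is at most
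\begin{equation}\label{eq:R}
 R_j:=\frac{12(\Delta+6\omega_j\eps_b)}{K}.
\end{equation}
\end{lemma}

\begin{proof}
No block in phase $N$ is longer than $N$, so this phase has fewer than $3N$ steps. Phases $1,2,4,\dots,N$ together have fewer than $6N$ steps. Let $N$ be the largest power of two with $6N\le K$. Phase $N$ is then completed within the first $K$ steps, and $N>K/12\ge\omega_j$. From now on we consider only this phase. We have $j\in\mathcal A$ and
\[
 m_j=\lfloor N/\omega_j\rfloor\ge N/(2\omega_j)\ge K/(24\omega_j).
\]
All scores start at $+\infty$ and $\sum_im_i\le N$, so every level in $\mathcal A$ is run at least once.

Let $r$ be the smallest average decrease of $f$ per step among the blocks at level $j$, and put $\mu=r-2\eps_b/m_j$. We claim that
\begin{equation}\label{eq:claim}
 \mu N\le\Delta+2\eps_b .
\end{equation}
This is clear if $\mu\le0$, so let $\mu>0$. The numbers $F$ and $F^+$ are within $\eps_b$ of $f(z)$ and $f(y)$, respectively. Hence $r_j\ge\mu$ throughout the phase. We divide the blocks of the phase into two cases according to the score they produce.

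\textbf{Case 1}: The score is less than $\mu$. The level $i$ of such a block now has $r_i<\mu\le r_j$. Since $r_i$ changes only when level $i$ is selected, this level is never selected again in the phase. Each level therefore contributes at most one block to this case, and these blocks contain at most $\sum_im_i\le N$ steps in total.

\textbf{Case 2}: The score is at least $\mu$. Such a block is accepted, and it lowers $F$ by at least $\mu$ times its length.

The phase has at least $2N$ steps, so at least $N$ of them belong to Case 2. Since $F$ never increases, it falls by at least $\mu N$ during the phase. On the other hand, $F$ stays in the interval $[\inf_\Omega f-\eps_b,\ f(x_0)+\eps_b]$. This proves \eqref{eq:claim}. Consequently,
\[
 r\le\frac{\Delta+2\eps_b}{N}+\frac{4\omega_j\eps_b}{N}\le\frac{\Delta+6\omega_j\eps_b}{N}\le R_j .\qedhere
\]
\end{proof}

To state the main theorem, define
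\begin{equation}\label{eq:J}
 J=\min\{j\ge0:\ 2^{-j}\alpha_0L\le3/4\},\qquad \bar L=2^J/\alpha_0 .
\end{equation}
By the minimality of $J$, $\bar L\le\max\{1/\alpha_0,\,8L/3\}$. Since $\chi_k$ cannot be observed, we also consider the point $\hat x_K$ with the smallest $\tchi_k$ among $x_0,\dots,x_{K-1}$. This is the point the method returns if it is stopped after $K$ steps.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:set}--\ref{as:g}, the following statements hold for \texttt{GP-BLS} with any $\alpha_0>0$.
\begin{enumerate}
\item[\rm(i)] For every $K\ge12\omega_J$, there is a set $B\subseteq\{0,\dots,K-1\}$ of at least $K/(24\omega_J)$ consecutive indices such that
\begin{equation}\label{eq:block}
 \frac1{|B|}\sum_{k\in B}\chi_k^2\le\frac1{|B|}\sum_{k\in B}\|e_k\|^2+\frac{24\bar L(\Delta+6\omega_J\eps_b)}{K}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
 \min_{k<K}\chi_k^2\le\eps_g^2+\frac{24\bar L(\Delta+6\omega_J\eps_b)}{K}
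 \qquad\text{and}\qquad
 \liminf_{k\to\infty}|p_k^Tg_k|\le\alpha_0\eps_g^2 .
\end{equation}
\item[\rm(ii)] For every $j\ge J$ and $K\ge12\omega_j$,
\begin{equation}\label{eq:return}
 \chi(\hat x_K)\le\left(2+2^{J-j}\right)\eps_g+\sqrt{\frac{20\cdot2^{j}\,(\Delta+6\omega_j\eps_b)}{\alpha_0K}} .
\end{equation}
In particular, $\limsup_{K\to\infty}|p(\hat x_K)^Tg(\hat x_K)|\le4\alpha_0\eps_g^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $B$ be the index set of the block given by Lemma~\ref{lem:block} with $j=J$. Its steps have $t=1/\bar L$ and $Lt\le3/4$. By \eqref{eq:d1}, step $k\in B$ decreases $f$ by at least $(\chi_k^2-\|e_k\|^2)/(2\bar L)$. The average decrease is at most $R_J$, which gives \eqref{eq:block} and the first bound in \eqref{eq:main}.

Suppose that $\chi_k^2\ge\eta$ for all large $k$. Since $|B|\to\infty$ as $K\to\infty$, the left side of \eqref{eq:block} has limit inferior at least $\eta$. Hence $\eta\le\eps_g^2$, which gives the second bound.

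(ii) Let $t=2^{-j}\alpha_0$ and $\kappa=1-Lt/2$. Since $Lt\le\frac34\,2^{J-j}$, we have $\kappa\ge5/8$ and $1/\kappa=1+Lt/(2\kappa)\le1+2^{J-j}$. By Lemma~\ref{lem:block}, some step $k<K$ at level $j$ decreases $f$ by at most $R_j$. For this step, \eqref{eq:d2} gives $\kappa\tchi_k^2-\eps_g\tchi_k\le R_j/t$, and therefore
\[
 \tchi_k\le\frac{\eps_g}{\kappa}+\sqrt{\frac{R_j}{\kappa t}} .
\]
By Lemma~\ref{lem:chi}(b) and the choice of $\hat x_K$, we have $\chi(\hat x_K)\le\tchi_k+\eps_g$. Since $12/\kappa\le20$, this proves \eqref{eq:return}. The last claim follows by letting $K\to\infty$ and then $j\to\infty$.
\end{proof}

Whenever \eqref{eq:lsn} applies, we have $\alpha_0<1$ and so $C_1>6\alpha_0$. Thus even the bound on the limit \emph{superior} in part (ii) is below the first term of \eqref{eq:lsn}.

\begin{remark}
One could ignore function values and run all levels side by side from $x_0$, giving level $j$ a fraction $1/\omega_j$ of the steps. By \eqref{eq:d1}, this yields the bound $\eps_g^2+O(\omega_J\bar L\Delta/K)$. The scores move the factor $\omega_J$ from $\Delta$ to $\eps_b$. This is a gain when $\eps_b\ll\Delta$, that is, when the noise is small compared with the decrease being sought.
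\end{remark}

The proof of \eqref{eq:block} does not use Assumption~\ref{as:g}, and it uses Assumption~\ref{as:f} only for the first $K+1$ function values. Since $\eps_b$ is not an input of the method, we may take it to be the largest error that actually occurred. This extends the theorem to noise that is both biased and unbounded; the proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:unbounded}
Let Assumptions~\ref{as:set} and \ref{as:lip} hold. Let $\delta_i$ be the error in the $i$th function evaluation of \texttt{GP-BLS}, and let $\mathcal F_k$ be the history before $\tg_k$ is computed. Suppose that $\E[\|e_k\|^2\mid\mathcal F_k]\le\sigma^2$ for all $k$, and that $\sup_i\E|\delta_i|^s<\infty$ and $\sup_k\E\|e_k\|^{2s}<\infty$ for some $s\in(1,2]$. Then $\liminf_{k\to\infty}|p_k^Tg_k|\le\alpha_0\sigma^2$ almost surely.
\end{corollary}

Lemma~\ref{lem:descent} also gives a rate for the original method, with no restriction on $\alpha_0$.

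\begin{proposition}\label{prop:gpls}
Let Assumptions~\ref{as:set}--\ref{as:g} hold, and let $c<3/8$, $\eps_A>\eps_b$ and $\alpha_0>0$. Put $\underline t=\min\{\alpha_0,\ \rho(3/4-2c)/L\}$. Then the iterates of \texttt{GP-LS} satisfy, for all $K\ge1$,
\[
 \frac1K\sum_{k<K}\max\{\chi_k-\eps_g,0\}^2\le\frac1{c\,\underline t}\left(\frac\Delta K+2\eps_A+2\eps_b\right).
\]
\end{proposition}

\begin{proof}
Each line search terminates because $f$ is continuous and $\eps_A>\eps_b$. By \eqref{eq:armijo},
\[
 c\,\beta_k\alpha_0\tchi_k^2\le f(x_k)-f(x_{k+1})+2\eps_A+2\eps_b .
\]
Suppose that $\chi_k>\eps_g$. By \eqref{eq:d1}, condition \eqref{eq:armijo} holds whenever $L\beta\alpha_0\le3/4-2c$, so $\beta_k\alpha_0\ge\underline t$. Moreover, $\tchi_k\ge\chi_k-\eps_g$ by Lemma~\ref{lem:chi}(b). The left side is therefore at least $c\,\underline t\max\{\chi_k-\eps_g,0\}^2$, and this is trivially true also when $\chi_k\le\eps_g$. Summing over $k<K$ gives the result.
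\end{proof}

\section{Limits on Attainable Accuracy}\label{sec:lower}

In this section $\Omega=\R^n$ and $x_0=0$, so that $\chi=\|g\|$. A \emph{deterministic method} is any rule, defined in every dimension, that selects each evaluation from the results of the previous ones. We first consider the terms $\eps_g^2$ and $\bar L\Delta/K$ in \eqref{eq:main}, starting from a known bound for exact evaluations.

\begin{lemma}[{First-order case of \cite[Theorem 1]{CDHS}}]\label{lem:cdhs}
There is an absolute constant $c_0>0$ with the following property. For every deterministic method using exact values and gradients, all $L,\Delta_0>0$ and all $K\ge1$, there are a dimension $d$ and a function $h:\R^d\to\R$ with $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta_0$ such that $\|\nabla h\|^2\ge c_0L\Delta_0/K$ at the first $K$ evaluation points.
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $L,\Delta_0>0$, $\eps_g^2\le L\Delta_0/2$ and $K\ge1$. For every deterministic method there is a problem satisfying Assumptions~\ref{as:set}--\ref{as:g}, with $\eps_b=0$ and $\Delta\le\Delta_0$, such that
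\[
 \|g(x)\|^2\ge\eps_g^2+\frac{c_0L\Delta_0}{2K}
\]
at each of the first $K$ points where the function or the gradient is evaluated.
\end{proposition}

\begin{proof}
Given a method $\mathcal M$, define a method for functions $h:\R^d\to\R$ as follows. Run $\mathcal M$ in $\R^d\times\R^{K+1}$, and answer a request at $(y,w)$ with $h(y)$ or $(\nabla h(y),0)$. Let $h$ be the function that Lemma~\ref{lem:cdhs} provides for this method with gap $\Delta_0/2$. Choose a unit vector $v\in\R^{K+1}$ orthogonal to the $w$-components of the first $K$ requests, and put
\[
 f(y,w)=h(y)+\frac{\eps_g^2}{L}\sin\left(\frac{L\,v^Tw}{\eps_g}\right),\qquad\tf=f,\qquad\tg(y,w)=(\nabla h(y),0),
\]
omitting the sine term if $\eps_g=0$. The gradient of $f$ is $L$-Lipschitz, the gradient error is at most $\eps_g$, and $\Delta\le\Delta_0/2+\eps_g^2/L\le\Delta_0$. Where $v^Tw=0$, the answers coincide with those of the simulation. By induction, $\mathcal M$ makes the same first $K$ requests on this problem, and at each of them $\|g\|^2=\|\nabla h(y)\|^2+\eps_g^2$.
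\end{proof}

Method \texttt{GP-BLS} makes at most $2K+1$ evaluations in $K$ steps, and $\bar L\le8L/3$ when $\alpha_0L\ge3/8$. In this range, no dimension-free bound can lower the coefficient of $\eps_g^2$ in \eqref{eq:main}, or improve the term $\bar L\Delta/K$ by more than a constant factor.

The remaining term, $\bar L\omega_J\eps_b/K$, is the price of not knowing $L$. To show this we use an oracle that always reports the same slope, as Chewi, Bubeck and Salim \cite[Theorem 4]{CBS} do for known $L$. The new step is to compare one set of evaluation points with all values of $L$ at once.

\begin{theorem}\label{thm:weights}
Fix $\alpha_0>0$, let $\omega_j\ge1$ be any sequence, and define $J$ and $\bar L$ by \eqref{eq:J}. Suppose that there are a deterministic method, a constant $C$ and numbers $K_0,K_1,\dots$ such that
\begin{equation}\label{eq:hyp}
 \min_{k<K}|g_k|^2\le\frac{C\bar L(\Delta+\omega_J\eps_b)}{K}\qquad\text{for all }K\ge K_J
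\end{equation}
on every problem with $\Omega=\R$ that satisfies Assumptions~\ref{as:set}--\ref{as:g} with $\eps_g=0$, whatever the values of $L$ and $\eps_b$. Then $\sum_{j\ge0}1/\omega_j\le64C/3$.
\end{theorem}

\begin{proof}
Fix an integer $M$ and an integer $K\ge\max\{1,K_0,\dots,K_M\}$. Run the method with the answers $\tf\equiv0$ and $\tg\equiv-1$, and let $S=\{x_0,\dots,x_{K-1}\}$. The bounded intervals between consecutive points of $S$ will be called gaps. There are fewer than $K$ of them.

For $j\le M$, let $L_j=\frac34\,2^j/\alpha_0$. If $L=L_j$, then $J=j$ and $\bar L=\frac43L_j$. Call a gap \emph{$j$-short} if its length is less than $4/L_j$, and let $\Gamma_j$ be the total length of the $j$-short gaps. For a gap of length $\gamma$, the numbers $L_j\gamma$ that are less than $4$ form a geometric sequence with ratio $2$, so their sum is less than $8$. Hence
\begin{equation}\label{eq:gaps}
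 \sum_{j=0}^ML_j\Gamma_j\le8K .
\end{equation}

For each $j\le M$ we now construct an objective that is consistent with the answers. Put $\ell=1/L_j$ and $f(0)=0$, and define a continuous, piecewise linear derivative $f'$ as follows.
\begin{itemize}
\item On $S$ and on every $j$-short gap, $f'=-1$.
\item On any other gap $[a,b]$, $f'$ interpolates the values $-1,0,0,1,-1$ at the points $a$, $a+\ell$, $b-3\ell$, $b-2\ell$, $b$.
\item On each of the two remaining half-lines, $f'$ passes linearly from $-1$ to $0$ over a distance $\ell$ from $S$, and is zero beyond.
\end{itemize}
Then $f'$ is $L_j$-Lipschitz. On a gap of the second kind, $f(b)=f(a)$ and $|f-f(a)|\le\ell/2$. On each half-line, $f$ stays within $\ell/2$ of its value at the endpoint. On the $j$-short gaps, $f$ decreases by $\Gamma_j$ in total. Thus $\sup f-\inf f\le\Gamma_j+\ell$.

It follows that $\Delta\le\Gamma_j+\ell$, and that $\tf\equiv0$ satisfies Assumption~\ref{as:f} with $\eps_b=\Gamma_j+\ell$. With this $\tf$ and exact gradients, the method generates the same points $x_0,\dots,x_{K-1}$, and $|g_k|=1$ at each of them. By \eqref{eq:hyp} and $\omega_j\ge1$,
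\[
 1\le\frac{C}{K}\cdot\frac43L_j\cdot2\omega_j(\Gamma_j+\ell),
 \qquad\text{that is,}\qquad
 \frac1{\omega_j}\le\frac{8C}{3}\cdot\frac{L_j\Gamma_j+1}{K}.
\]
Summing over $j$ and using \eqref{eq:gaps}, we obtain
\[
 \sum_{j=0}^M\frac1{\omega_j}\le\frac{8C}{3}\left(8+\frac{M+1}{K}\right).
\]
The result follows by letting $K\to\infty$ and then $M\to\infty$.
\end{proof}

Conversely, if $W=\sum_j1/\omega_j$ is finite, Theorem~\ref{thm:main} applied with the weights $W\omega_j$ gives \eqref{eq:hyp}. Summability therefore characterizes the attainable coefficients of $\eps_b$. For example, the coefficient can be of order $J\log^2J$, but not of order $J\log J$.

The factor of two between parts (i) and (ii) of Theorem~\ref{thm:main} is also unavoidable in general. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:two}
Let $0<\eta<\eps_g$ and $\eps_b\ge2\eps_g^2/L$. For every deterministic method that returns points $\hat x_1,\hat x_2,\dots$, there is a problem on $\R$ satisfying Assumptions~\ref{as:set}--\ref{as:g} for which $\limsup_{K\to\infty}|g(\hat x_K)|\ge2\eps_g-\eta$.
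\end{proposition}

\section{A Randomized Line Search}\label{sec:random}

The functions in the proof of Theorem~\ref{thm:weights} rise between the evaluation points, which is possible because those points are predictable. We now show that testing the slope at a random point of the step removes the factor $\omega_J$, and Assumption~\ref{as:f} with it. Sampling the gradient along a segment is a known device in nonsmooth optimization \cite{ZLJSJ}. Bounding the rise of a smooth function by the measure of the set where its slope is large also appears in \cite[Theorem 3]{CBS}, for $n=1$ and known $L$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} $x_0\in\Omega$, trial steplength $\alpha_0>0$, tolerance $\tau>0$.\;
$x\leftarrow x_0$, \ $t\leftarrow\alpha_0$.\;
\For{$i=0,1,2,\dots$}{
 Compute $\tg(x)$, $\tp(x)$ and $\tchi(x)$. If $\tchi(x)\le\tau$, return $x$.\;
 $d\leftarrow\dfrac{t\tau}{\alpha_0\tchi(x)}\,\tp(x)$. Draw $\theta$ uniformly from $[0,1]$, independently of the past.\;
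 \eIf{$\tg(x+\theta d)^Td\le-\frac38t\tau^2$}{$x\leftarrow x+d$.}{$t\leftarrow t/2$.}
}
\caption{(\texttt{GP-RLS}) Randomized Line Search Gradient Projection Method}\label{alg:rls}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let Assumptions~\ref{as:set}, \ref{as:lip} and \ref{as:g} hold, let $\tau\ge4\eps_g$, and put $\hat L=\max\{1/\alpha_0,16L\}$. With probability one, \texttt{GP-RLS} returns a point with $\chi(x)\le\tau+\eps_g$. The expected number of gradient evaluations is at most
\[
 \frac{16\hat L\Delta}{\tau^2}+3(\alpha_0\hat L)^2 .
\]
\end{theorem}

\begin{proof}
Consider an iteration that does not stop. Since $t\le\alpha_0$ and $\tchi(x)>\tau$, the segment $[x,x+d]$ is feasible. By Lemma~\ref{lem:chi}(a) and \eqref{eq:chi}, $\|d\|\le t\tau$ and $\tg(x)^Td\le-t\tau^2$. A gradient error changes an inner product with $d$ by at most $\eps_g\|d\|\le t\tau^2/4$. Therefore
\[
 g(x)^Td\le-\tfrac34t\tau^2,\qquad\tg(x+\theta d)^Td\le-\left(\tfrac12-Lt\right)t\tau^2 .
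\]
The step is thus accepted whenever $Lt\le1/8$. It follows that $t\ge1/\hat L$ at all times, and that at most $\log_2(\alpha_0\hat L)$ steps are rejected.

Define $\psi(s)=g(x+sd)^Td+t\tau^2/8$ for $s\in[0,1]$, and let $q$ be the measure of the set $\{\psi>0\}$. If $\psi(\theta)>0$, then $\tg(x+\theta d)^Td>-\frac38t\tau^2$. Hence, given the history before $\theta$ is drawn, the step is rejected with probability at least $q$.

The function $\psi$ is $Lt^2\tau^2$-Lipschitz and $\psi(0)<0$, so $\psi$ vanishes at the left endpoint of each component of $\{\psi>0\}$. The integral of $\psi$ over a component of length $\lambda$ is therefore at most $\frac12Lt^2\tau^2\lambda^2\le\frac12Lt^2\tau^2\lambda$. Consequently,
\begin{equation}\label{eq:rise}
 f(x+d)-f(x)=\int_0^1\psi(s)\,ds-\frac{t\tau^2}{8}\le\frac{L\tau^2}{2}\,t^2q-\frac{\tau^2}{8\hat L}.
\end{equation}

Let $t_i$ and $q_i$ be the values of $t$ and $q$ at iteration $i$, with $t_i^2q_i=0$ once the method has stopped. Since $t$ is halved at each rejection,
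\[
 \E\sum_it_i^2q_i\le\E\sum_{i\ \text{rejected}}t_i^2\le\tfrac43\alpha_0^2 .
\]
Let $A$ be the number of accepted steps. Summing \eqref{eq:rise} over the accepted steps among the first $m$ iterations, taking expectations and letting $m\to\infty$, we get
\[
 \E A\le\frac{8\hat L}{\tau^2}\left(\Delta+\tfrac23L\alpha_0^2\tau^2\right)\le\frac{8\hat L\Delta}{\tau^2}+\tfrac13(\alpha_0\hat L)^2 .
\]
The method therefore stops almost surely, after at most $2A+2\log_2(\alpha_0\hat L)+1$ gradient evaluations. The stated count follows from $2\log_2y+1\le2y^2$ for $y\ge1$. The bound on $\chi(x)$ follows from Lemma~\ref{lem:chi}(b).
\end{proof}

\section{Final Remarks}\label{sec:final}

Errors in function values limit the accuracy of the relaxed Armijo line search, but they need not limit the accuracy of a line search gradient projection method. When comparisons are made over blocks of steps, these errors add only about $\omega_J\eps_b$ to the initial gap $\Delta$, and no noise estimate is required.

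Our results are worst-case guarantees, and we have not tested the methods numerically. They do not cover gradients that are arbitrarily corrupted with fixed probability, as allowed in \cite{JSX,SX}. The accuracy guaranteed by Theorem~\ref{thm:random} is at best $5\eps_g$. We do not know whether a randomized method that is given neither function values nor $L$ can attain the bound $\eps_g^2+O(L\Delta/K)$.

\appendix
\section{Supplementary Proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
For each $\eta>0$, Markov's inequality gives $\sum_{i\ge1}\Pr(|\delta_i|>\eta i)<\infty$. By the Borel--Cantelli lemma, $\max_{i\le K+1}|\delta_i|=o(K)$ almost surely.

The variables $Y_k=\|e_k\|^2-\E[\|e_k\|^2\mid\mathcal F_k]$ are martingale differences with bounded $s$th moments. Put $T_K=\sum_{k<K}Y_k$. The martingale strong law \cite[Theorem 2.18]{HH} implies that $T_K/K\to0$ almost surely whenever $\sum_{k\ge1}k^{-s}\E|Y_k|^s<\infty$ for some $s\in[1,2]$. This condition holds here, so $\max_{k\le K}|T_k|=o(K)$ almost surely.

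Apply \eqref{eq:block} along each sample path with $\eps_b=\max_{i\le K+1}|\delta_i|$. Since $B$ consists of at least $K/(24\omega_J)$ consecutive indices,
\[
 \frac1{|B|}\sum_{k\in B}\chi_k^2\le\sigma^2+\frac{48\omega_J}{K}\max_{k\le K}|T_k|+\frac{24\bar L}{K}\Bigl(\Delta+6\omega_J\max_{i\le K+1}|\delta_i|\Bigr)=\sigma^2+o(1).
\]
As $|B|\to\infty$, we conclude that $\liminf_k\chi_k^2\le\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $P=4\eps_g^2/(L\eta)$, and let $\phi$ be the $P$-periodic function with
\[
 \phi(x)=-\eta+\max\{0,\ 2\eps_g-L|x|\}\qquad\text{for }|x|\le P/2 .
\]
The triangular bump fits inside one period and has area $4\eps_g^2/L=\eta P$. Thus $\phi$ is $L$-Lipschitz and has mean zero. Its antiderivatives are periodic, with oscillation at most $4\eps_g^2/L$, so one of them, $\Phi$, satisfies $|\Phi|\le2\eps_g^2/L\le\eps_b$. Moreover, $|\phi-(\eps_g-\eta)|\le\eps_g$.

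The constant answers $\tf\equiv0$ and $\tg\equiv\eps_g-\eta$ are therefore admissible for every translate $f(x)=\Phi(x-\xi)$, and the points $\hat x_K$ they produce do not depend on $\xi$. Choose $\xi$ to be an accumulation point of $\{\hat x_K\}$ modulo $P$. Then $\limsup_K|g(\hat x_K)|\ge\phi(0)=2\eps_g-\eta$.
\end{proof}

\end{document}
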